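\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\LEFT}{\mathrm{LEFT}}
\newcommand{\RIGHT}{\mathrm{RIGHT}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pad}{\mathrm{pad}}
\newcommand{\Cond}{\mathrm{Cond}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Fold}{\mathrm{Fold}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Short lists with short programs in short time:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Teutsch proved that, for every standard machine, one can compute from a string $x$ in polynomial time a list containing a program for $x$ of minimal length up to an additive constant. His proof, and Zimand's shorter one, rely on the disperser of Ta-Shma, Umans and Zuckerman. We give an elementary proof that quotes no disperser, extractor or expander. It matches Zimand's list size $O(|x|^{6+\delta})$, for any constant $\delta>0$.
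\end{abstract}

\section{Introduction}

No algorithm finds a shortest program for every given string $x$, but an algorithm can narrow the search to a few candidates. Bauwens, Makhlin, Vereshchagin and Zimand~\cite{bmvz} showed how to compute a list of quadratic size that contains a program for $x$ within $O(1)$ bits of the shortest. They also gave a polynomial-time algorithm with overhead $O(\log |x|)$. Teutsch~\cite{teu} achieved polynomial time and constant overhead together, with lists of size $O(|x|^{7+\delta})$. Zimand~\cite{zim} shortened the proof and lowered the exponent to $6+\delta$.

\begin{theorem}[\cite{teu,zim}]
\label{t:main}
Let $U$ be a standard machine and let $\delta>0$. There are a constant $c$ and a polynomial-time algorithm that maps each string $x$ to a list of $O(|x|^{6+\delta})$ programs, at least one of which is a $c$-short program for $x$.
\end{theorem}

Here $U$ is \emph{standard} if for each machine $V$ there is a polynomial-time \emph{translator} $t$ with $U(t(p),y)=V(p,y)$ and $|t(p)|\le |p|+O(1)$ for all $p,y$. We omit $y$ when it is empty. The Kolmogorov complexity $C_U(x)$ is the least length of a $p$ with $U(p)=x$. A program $p$ is \emph{$c$-short} for $x$ if $U(p)=x$ and $|p|\le C_U(x)+c$.

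The proofs in~\cite{teu,zim} leave their hardest step to the disperser of Ta-Shma, Umans and Zuckerman~\cite{tuz}. That disperser is itself built from a Trevisan-style lossless condenser and from earlier extractors with short seeds and optimal entropy loss. Zimand also uses the expander of Guruswami, Umans and Vadhan~\cite{guv}, and his list size requires reworking a proof in~\cite{tuz}. In this note we prove everything that is needed, using a Vandermonde determinant, Parseval's identity and an observation about sorted strings. Apart from textbook facts, we use only that an irreducible polynomial of degree $d$ over $\F_2$ can be found deterministically in time $\poly(d)$~\cite{sho}.

\medskip
\textbf{Proof overview.} As in~\cite{bmvz,teu,zim}, and following~\cite{mrs}, the list of $x$ consists of its neighbors in some bipartite graphs, and the decompressor replays a greedy on-line matching. The real task is to build a disperser: a graph from $\zo^n$ to $\zo^k$, of degree $\poly(n)$, in which every set $S$ of slightly more than $2^k$ left nodes reaches half of the right side.

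An extractor with a seed $r$ of $s\approx\sqrt n$ bits is easy to construct, but we cannot afford to try all its seeds. We therefore take $r$ from a disperser with only $s$ output bits. This smaller disperser is obtained by recursion, after condensing $x$ to about $\sqrt n$ bits. The neighbors of $x$ are the pairs $(r,\Ext_r(a))$, where $r$ is a neighbor of $x$ in the smaller disperser and $a$ is a prefix of $x$.

To see why this works, sort $S$ and cut it into runs of slightly more than $2^s$ consecutive strings. Each run reaches most seeds $r$. Moreover, \emph{different runs have different longest common prefixes}. So we have slightly more than $2^{k-s}$ prefixes, each of which can be combined with most seeds, and the extractor spreads these combinations over most of $\zo^k$. Each step of the recursion multiplies the degree by a polynomial in the current length. The lengths are roughly $n,n^{1/2},n^{1/4},\ldots$, so the total degree is polynomial.

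The general scheme has a history. Taking the seed from another part of the source goes back to Nisan and Zuckerman~\cite{nz}, trying all prefixes goes back to Nisan and Ta-Shma~\cite{nt}, and~\cite{tuz} combines these ideas with a condenser. Our two tools, Lemmas~\ref{l:cond} and~\ref{l:ext}, adapt known constructions, which are credited where they appear. What we have not found elsewhere is the argument with runs, which replaces the analysis of block sources and somewhere random sources, and the recursion, which makes a crude extractor sufficient.

\section{The proof}

Fix a rational $\gamma\in(0,1)$ with $3\gamma\le\delta$. Implicit constants may depend on $\gamma$ and $U$ only. Logarithms are binary, and $\langle\cdot,\cdot\rangle$ is the inner product modulo $2$. For $|x|<n$ let $\pad_n(x)$ be the $n$-bit string $x10\ldots0$; this map is injective.

The two sides of a bipartite graph $G$ are $\LEFT(G)$ and $\RIGHT(G)$, and $N(S)$ is the set of neighbors of $S\subseteq\LEFT(G)$. A family of graphs is \emph{explicit} if the neighbors of a left node $x$ can be listed in polynomial time, given $x$ and the indices of the graph in unary.

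\begin{definition}
Two distributions are \emph{$\epsilon$-close} if their probabilities of every event differ by at most $\epsilon$. The least such $\epsilon$ is their \emph{distance}; it equals half of their $\ell_1$-distance.
\end{definition}

The following disperser is the core of the proof. The term $1/\log n$ serves only the induction.

\begin{lemma}
\label{l:key}
For $n\ge4$ and $k\ge0$ there are explicit graphs $G_{n,k}$ such that:
\begin{enumerate}
\item $\LEFT(G_{n,k})=\zo^n$ and $\RIGHT(G_{n,k})=\zo^k$;
\item every left node has degree $O(n^{5+\gamma})$;
\item if $|S|\ge n^\gamma2^k$, then $|N(S)|\ge\bigl(\frac12+\frac1{\log n}\bigr)2^k$.
\end{enumerate}
\end{lemma}

Before proving it, we deduce Theorem~\ref{t:main}, using the matching argument of~\cite{mrs,bmvz}. In \emph{greedy matching}, distinct left nodes arrive one at a time. Each is matched to its first unused neighbor, or is \emph{rejected} if it has none.

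\begin{lemma}
\label{l:match}
For $k\ge0$ there are explicit graphs $H_k$, with $\LEFT(H_k)=\zo^*$ and $\RIGHT(H_k)=\zo^{k+3}$, in which $x$ has degree $O(|x|^{5+3\gamma})$ and the following holds. If at most $2^{k+2}$ strings arrive, greedy matching rejects fewer than $2^k$ of them.
\end{lemma}

\begin{proof}
Given $x$, let $j\ge2$ be least with $|x|<2^j$. Put $n=2^j$ and $\tau=\lceil\log(8j^2n^\gamma)\rceil$. If $\tau>k+3$, join $x$ to every right node. Otherwise, join $x$ to every right node whose first $k+3-\tau$ bits form a neighbor of $\pad_n(x)$ in $G_{n,k+3-\tau}$. The degree is $O(2^\tau n^{5+\gamma})=O(n^{5+3\gamma})$.

Suppose that $2^k$ strings are rejected. Since $\sum_{j\ge2}1/j^2<1$, some value of $j$ is shared by at least $2^k/j^2\ge n^\gamma2^{k+3-\tau}$ of them. In either case of the construction, these strings reach at least half of the right side, that is, $2^{k+2}$ nodes. All those nodes are used. So $2^{k+2}$ strings were matched in addition to the rejected ones, a contradiction.
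\end{proof}

\textbf{Proof of Theorem~\ref{t:main}.} The decompressor $V$ maintains one greedy matching for each graph $H_k$, which we call level $k$. On input $p$ it acts as follows.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
(1) Run $U$ on all programs in parallel. Whenever a program $q$ halts with output $x$, send $x$ to level $|q|$.

\smallskip
(2) Level $k$ ignores strings that it has received before, and treats new ones greedily. If it rejects $x$ and $k>0$, it sends $x$ at once to level $k-1$.

\smallskip
(3) When some string is matched to the right node $p$, output that string.
}}
\medskip

The process in (1) and (2) does not depend on $p$, and different levels have disjoint right sides. Hence $V(p)=x$ whenever the process matches $x$ to $p$.

We claim that, at every moment, each level $k$ has rejected fewer than $2^k$ strings. This holds for all large $k$, since only finitely many levels have received anything. If it holds for $k+1$, then level $k$ has received at most $2^k+2^{k+1}<2^{k+2}$ strings, and Lemma~\ref{l:match} gives the claim for $k$.

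In particular, level $0$ rejects nothing. Every $x$ is sent to level $C_U(x)$, so it is matched at some level $k\le C_U(x)$. Thus $x$ has a neighbor $p$ in $H_k$ with $V(p)=x$ and $|p|\le C_U(x)+3$. Let $t$ be the translator for $V$, and let $c_0$ be a constant with $C_U(x)\le|x|+c_0$ for all $x$. The list
\[
\{\,t(p)\ :\ p\text{ is a neighbor of $x$ in $H_k$ for some }k\le|x|+c_0\,\}
\]
is computable in polynomial time, has size $O(|x|^{6+3\gamma})$, and contains an $O(1)$-short program for $x$.~\qed

\medskip
For Lemma~\ref{l:key} we need two tools. The first is the condenser of Guruswami, Umans and Vadhan~\cite{guv}, which is based on Parvaresh--Vardy codes. We analyze it by counting the roots of a determinant with multiplicity, as Guruswami and Kopparty~\cite{gk} do for subspace designs. Cohen, Doron and Goldgraber~\cite{cdg} analyze this condenser in the same way on linear subspaces, with a Moore determinant. A Vandermonde determinant handles arbitrary sets.

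\begin{lemma}
\label{l:cond}
Let $n,m,b$ be positive integers, $0<\epsilon<1$, and $\ell=b+\lceil\log(nm/\epsilon)\rceil$. There are maps $\Cond_y:\zo^n\to\zo^{m\ell}$, indexed by $y\in\zo^\ell$ and computable in time $\poly(n,m,\ell)$, such that every $A\subseteq\zo^n$ with $|A|\le2^{mb}$ satisfies
\[
\E_y\,|\Cond_y(A)|\ge(1-\epsilon)|A|.
\]
\end{lemma}

\begin{proof}
Let $h=2^b$ and let $Q\in\F_2[Y]$ be irreducible of degree $n$. View $x\in\zo^n$ as a polynomial in $\F_2[Y]$ of degree less than $n$, and $y$ as an element of $\F_{2^\ell}$. Define
\[
x_i=x^{h^i}\bmod Q,\qquad \Cond_y(x)=\bigl(x_0(y),\ldots,x_{m-1}(y)\bigr).
\]
The polynomials $x_i$ are computed by repeated squaring.

Consider the square matrix $M$ over $\F_2[Y]$ with entries
\[
M_{x,j}=x_0^{j_0}x_1^{j_1}\cdots x_{m-1}^{j_{m-1}}\qquad(x\in A,\ 0\le j<|A|),
\]
where $j=\sum_i j_ih^i$ is the expansion of $j$ in base $h$. Modulo $Q$ we have $M_{x,j}=x^j$, which is a Vandermonde matrix on distinct elements of the field $\F_2[Y]/(Q)$. So $\det M$ is a nonzero polynomial. Its degree is at most $|A|\,nmh\le\epsilon2^\ell|A|$.

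Fix $y$, group the rows by the value of $\Cond_y(x)$, and subtract the first row of each group from the other rows of that group. This produces $|A|-|\Cond_y(A)|$ rows divisible by $Y-y$, so $y$ is a root of $\det M$ of at least that multiplicity. Therefore $\sum_y\bigl(|A|-|\Cond_y(A)|\bigr)\le\epsilon2^\ell|A|$.
\end{proof}

The second tool is an extractor with a long seed. We condense until about $\sqrt n$ surplus bits remain, and then fold these bits into the others. The folding is a form of the high-entropy extractor of Goldreich and Wigderson~\cite{gw}, with the small-bias generator of~\cite{aghp}.

\begin{lemma}
\label{l:ext}
For a suitable absolute integer constant $c_1$, put $s=c_1\lceil\sqrt n\,\rceil\lceil\log n\rceil$. Let $1\le k\le n$ and $1/\epsilon\in\{2,\ldots,n\}$. There are maps $\Ext_r:\zo^n\to\zo^k$, indexed by $r\in\zo^s$ and computable in time $\poly(n)$, with the following property. If $A\subseteq\zo^n$ has size $2^k/\epsilon^2$, and $a\in A$ and $r$ are uniform and independent, then $(r,\Ext_r(a))$ is $2\epsilon$-close to uniform on $\zo^{s+k}$.
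\end{lemma}

\begin{proof}
Take $\Cond_y$ from Lemma~\ref{l:cond} with $m=\lceil\sqrt n\,\rceil$ and $b=\lceil\log(2^k/\epsilon^2)/m\rceil$. Then $\ell=O(\sqrt n)$ and $m\ell=k+d$, where $0<d=O(\sqrt n\log n)$. Write the output of $\Cond_y$ as $(v,w)$, with $|v|=k$ and $|w|=d$. Let $F$ be the field of size $2^{d+\lceil\log n\rceil}$, with elements written as bit vectors in a basis over $\F_2$. Regard $w$ as an element of $F$ by appending zeros. For $u,z\in F$ define
\[
\Fold_{u,z}(v,w)=v\oplus\bigl(\langle u,w\rangle,\langle u,wz\rangle,\ldots,\langle u,wz^{k-1}\rangle\bigr).
\]
Let $\Ext_r=\Fold_{u,z}\circ\Cond_y$, where $r$ is $(y,u,z)$ filled up to length $s$ with unused bits.

Consider any $T\subseteq\zo^{k+d}$ of size $2^k/\epsilon^2$. Let $\mu=\mu_{u,z}$ be the distribution of $\Fold_{u,z}$ on a uniform element of $T$. For $\xi=(\xi_0,\ldots,\xi_{k-1})\in\zo^k$ put
\[
g_\xi(z)=\sum_i\xi_iz^i,\qquad \sigma_w(\xi)=\sum_{v:\,(v,w)\in T}(-1)^{\langle\xi,v\rangle}.
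\]
The Fourier coefficients of $\mu$ are
\[
\hat\mu(\xi)=\sum_{p\in\zo^k}\mu(p)(-1)^{\langle\xi,p\rangle}
=\frac1{|T|}\sum_{w\in\zo^d}\sigma_w(\xi)\,(-1)^{\langle u,\,w\,g_\xi(z)\rangle}.
\]
Fix $\xi\ne0$ and let $B_\xi=\sum_w\sigma_w(\xi)^2/|T|^2$. If $g_\xi(z)\ne0$, the elements $w\,g_\xi(z)$ are distinct, so the cross terms cancel and $\E_u\,\hat\mu(\xi)^2=B_\xi$. The event $g_\xi(z)=0$ has probability at most $k/|F|\le2^{-d}$, and in that case $\hat\mu(\xi)^2\le2^dB_\xi$ by Cauchy--Schwarz. Hence $\E_{u,z}\,\hat\mu(\xi)^2\le2B_\xi$. Parseval's identity gives $\sum_\xi\sum_w\sigma_w(\xi)^2=2^k|T|$, so
\[
\E_{u,z}\sum_{\xi\ne0}\hat\mu(\xi)^2\le\frac{2\cdot2^k}{|T|}=2\epsilon^2 .
\]
By Cauchy--Schwarz and Parseval, the distance of $\mu$ from uniform is at most $\frac12\bigl(\sum_{\xi\ne0}\hat\mu(\xi)^2\bigr)^{1/2}$. Its average over $u,z$ is thus at most $\epsilon$.

If every $\Cond_y$ were injective on $A$, taking $T=\Cond_y(A)$ would show that $(r,\Ext_r(a))$ is $\epsilon$-close to uniform. Since $|A|\le2^{m\ell}$, we can make $\Cond_y$ injective on $A$ by changing $|A|-|\Cond_y(A)|$ of its values. By Lemma~\ref{l:cond} these changes affect at most an $\epsilon$ fraction of the pairs $(a,y)$. So the true distance is at most $2\epsilon$.
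\end{proof}

\textbf{Proof of Lemma~\ref{l:key}.} If $k>n$, property 3 is vacuous and we take no edges. For $k\le n$ we use induction on $n$, with the degree bound $2^{n_0}n^{5+\gamma}$ for a constant $n_0$ chosen below. For $n\le n_0$ take the complete bipartite graph.

For larger $n$, let $s$ be as in Lemma~\ref{l:ext}. Apply Lemma~\ref{l:cond} with $m=2s$, $b=1$ and error $1/2$. This gives at most $16ns$ maps $\Cond_y:\zo^n\to\zo^{n'}$, where $n'=O(\sqrt n\log^2n)$. Put $\lambda=2\lceil(n')^\gamma\rceil$ and $\epsilon=1/(4\lceil\log n\rceil)$. Choose $n_0$ so that all $n>n_0$ satisfy
\begin{equation}
\label{e:large}
4\le n'\le n^{2/3},\qquad \lambda\le2^s,\qquad \lambda/\epsilon^2\le n^\gamma,\qquad 16n^2s\,(n')^{5+\gamma}\le n^{5+\gamma}.
\end{equation}
This is possible because $s$ and $n'$ are both $n^{1/2+o(1)}$. The third inequality also ensures that $1/\epsilon\le n$.

\medskip
\emph{Case 1: $k\le s$.} Join $x$ to the neighbors of $\Cond_y(x)$ in $G_{n',k}$, for all $y$. Let $R$ be any set of $\lambda2^k$ left nodes. Since $|R|\le2^{2s}$, some $y$ has $|\Cond_y(R)|\ge|R|/2\ge(n')^\gamma2^k$. By the induction hypothesis and $n'\le n^{2/3}$,
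\begin{equation}
\label{e:run}
\frac{|N(R)|}{2^k}\ \ge\ \frac12+\frac1{\log n'}\ \ge\ \frac12+\frac1{\log n}+2\epsilon .
\end{equation}
As $\lambda\le n^\gamma$, property 3 follows.

\medskip
\emph{Case 2: $k>s$.} Take $\Ext$ from Lemma~\ref{l:ext}, with the above $\epsilon$ and output length $k-s$. Join $x$ to all strings
\[
\bigl(r,\ \Ext_r(\pad_n(a))\bigr),
\]
where $r$ is a neighbor of $x$ in the graph $G_{n,s}$ of Case 1, and $a$ is one of the $n$ proper prefixes of $x$ (the empty one included).

Let $|S|\ge n^\gamma2^k$ and sort $S$ lexicographically. By~\eqref{e:large}, we can select $2^{k-s}/\epsilon^2$ disjoint \emph{runs}, each consisting of $\lambda2^s$ consecutive elements of $S$. Let $a_R$ be the longest common prefix of the run $R$. Then $R$ contains a string that starts with $a_R0$ and a string that starts with $a_R1$. Being consecutive, it contains the last element of $S$ that starts with $a_R0$. Only one run contains that element, so the prefixes $a_R$ are distinct.

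Choose a run $R$ and a string $r\in\zo^s$ uniformly and independently, and let
\[
Z=\bigl(r,\ \Ext_r(\pad_n(a_R))\bigr).
\]
By~\eqref{e:run}, with probability at least $\frac12+\frac1{\log n}+2\epsilon$ the string $r$ is a neighbor in $G_{n,s}$ of some $x\in R$. When this happens $Z\in N(S)$, because $a_R$ is a proper prefix of $x$. On the other hand, $\pad_n(a_R)$ is uniform on a set of size $2^{k-s}/\epsilon^2$, so $Z$ is $2\epsilon$-close to uniform by Lemma~\ref{l:ext}. Hence $|N(S)|/2^k\ge\frac12+\frac1{\log n}$, which is property 3.

\medskip
In both cases a neighbor of $x$ is specified by an index $y$, a neighbor in a graph with left side $\zo^{n'}$, and at most one prefix. By~\eqref{e:large}, the number of such choices is at most
\[
16ns\cdot2^{n_0}(n')^{5+\gamma}\cdot n\ \le\ 2^{n_0}n^{5+\gamma}.
\]
The recursion has depth $O(\log\log n)$, and at each step a given choice is evaluated in time $\poly(n)$. So the graphs are explicit.~\qed

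\medskip
\textbf{Note.} If one is willing to quote a stronger extractor, the same argument gives shorter lists. Raz, Reingold and Vadhan~\cite{rrv} construct explicit strong extractors, for every min-entropy, with seed length $\poly(\log(n/\epsilon))$ and entropy loss $2\log(1/\epsilon)+O(1)$. In other words, Lemma~\ref{l:ext} holds with $s=\poly(\log n)$ for sets of size $c_22^k/\epsilon^2$, where $c_2$ is an integer constant. Pad the seed so that $s\ge\log^2n$, and use $c_2$ times as many runs in Case 2. Now $n'=\poly(\log n)$, so~\eqref{e:large} holds with $c_2\lambda/\epsilon^2$ in the third inequality and with $2+\gamma$ in place of $5+\gamma$ in the fourth. The list size in Theorem~\ref{t:main} then becomes $O(|x|^{3+\delta})$.

\end{document}
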